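# Fresh Fingers in Binary Search Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an online binary search tree (BST) that meets the *fresh-finger bound* up to an additive amortized cost of $O(\log\log n\cdot\log\log\log n)$ per access, plus $O(n)$ in total. This bound strengthens the unified bound. When the requested key has working-set size $w$, its distance to a recent key is measured only among keys of working-set size at most $w^c$, for any fixed $c>1$. Whether a BST satisfies a bound of this kind was open. Our tree uses the doubly exponential tiers of learning-augmented treaps, but needs no predictions.

We also prove three limits. For $c=1$, the bound fails by $\Omega(\log\log n)$ per access for every BST, even offline. For $c>1$, the best additive term in the worst-case number of comparisons, without predictions, is $\Theta(\log\log\log n)$. A treap that changes only the priority of the accessed key misses the bound by $\Omega(\log n)$ per access, whatever its oracle predicts. Whether the amortized additive term can be removed for $c>1$ remains open.

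## 1 Introduction

Chen and Chen [CC22] showed how a treap can follow predicted scores. They group the keys into tiers of doubly exponentially growing size and randomize within each tier. Taking working-set sizes as scores gives the working-set bound. They asked whether such trees can also exploit locality in the key space, as the finger theorems and the unified bound do.

Cao, Qi and Wang [CQW26] have since obtained the unified bound with an online BST. That bound counts every stored key between two accesses, including keys that fell out of use long ago. In a tiered tree, such keys sit in deep tiers and should not be in the way. The bound that expresses this is the *fresh-finger bound* of Howat, Iacono and Morin [HIM13].

Let $X=(x(1),\dots,x(m))$ be an access sequence over $[n]$. Order the keys from most to least recently accessed just before time $i$. Let $w_i(z)$ be the position of $z$ in this order, or $n$ if $z$ has not been accessed. Write $w_i=w_i(x(i))$.

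Fix a *window* function $g$ with $g(w)\ge w$. A key $z$ is *fresh* at time $i$ if $w_i(z)\le g(w_i)$. Let $d_i(y)$ be the number of fresh keys between $x(i)$ and $y$, inclusive. Define

$$\mathrm{FF}^g_i:=\min_{y\in[n]}\log\big(w_i(y)+d_i(y)\big).$$

Up to off-by-one conventions, [HIM13] uses $g(w)=w^2$. Declaring all keys fresh gives the unified bound, so $\mathrm{FF}^g_i$ is also at most the working-set and dynamic-finger terms, up to an additive constant.

The structure of [HIM13] is not a BST, and it multiplies the distance term by $\log\log w_i$. Two questions have remained:

- Does a BST satisfy a bound of this kind? This is listed as open in [CQW26].
- How small can the window and the overhead be? These are the first three open problems of [HIM13].

Our main result answers the first question up to an additive term.

**Theorem 1.1.** [Fresh-Finger BST] *Fix $c>1$ and let $g(w)=w^c$. Put $\lambda_i=2+\log\log(w_i+1)$. There is a deterministic online BST, using no predictions, that serves every access sequence at total cost*

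$$O\Big(n+\sum_{i=1}^m\big(\mathrm{FF}^g_i+\lambda_i\cdot\min\{\mathrm{FF}^g_i,\ \log\lambda_i\}\big)\Big),$$

*where the constant depends on $c$. In particular, the cost is $O\big(n+\sum_i\mathrm{FF}^g_i+m\log\log n\cdot\log\log\log n\big)$.*

For example, scan all keys once and then repeatedly scan $\lfloor n^{1/(2c)}\rfloor$ evenly spaced keys. In the long run, the unified bound charges $\Omega(\log n)$ per access, while Theorem 1.1 gives $O(\log\log n)$.

The theorem falls short of the exact fresh-finger property because of its additive term. For the same reason, it does not subsume [CQW26]. It also does not address dynamic optimality.

The difficulty is that an access crosses many tiers and may pay a finger search in each. We show that these searches telescope in the amortized sense. An expensive search in one tier either shrinks the distance left for the deeper tiers, or lands in an unusually wide gap. Each such landing cuts the gap, so landings are rare enough to be paid for by the keys they pass.

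**The Window Needs Slack** Howat, Iacono and Morin observed that $g(w)=w$ is impossible in the worst case, and asked about the amortized sense. It is impossible there too, and no oracle can help a BST.

**Theorem 1.2.** [No Slack] *Let $g(w)=w$, let $n$ be large, and let $m\ge n\log n$. There is a set of sequences of length $m$, each with $\sum_i\mathrm{FF}^g_i=O(m)$, such that for a uniformly random member:*

1. *the expected cost of the optimal offline BST is $\Omega(m\log\log n)$;*
2. *every online comparison-based algorithm without predictions makes $\Omega(m\log\log n)$ comparisons in expectation.*

**Worst-Case Overhead** If only comparisons are counted, we determine the worst-case overhead for every window.

**Theorem 1.3.** [Worst Case] *Let $n\ge2$, and let $g$ be a nondecreasing integer function with $g(w)\ge w$. Set $k_1=2$ and $k_{j+1}=g(k_j)+1$, and let $L$ be the number of terms that are at most $n$.*

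1. *An online algorithm serves every access with $O(\mathrm{FF}^g_i+\log(L+1))$ comparisons.*
2. *Every online comparison-based algorithm without predictions makes at least $\log_3L$ expected comparisons on some access with $\mathrm{FF}^g_i\le\log3$.*

The optimal overhead is therefore $\Theta(\log\log\log n)$ for $g(w)=\lfloor w^c\rfloor$ with constant $c>1$. It is $\Theta(\log\log n)$ for $g(w)=\lfloor Cw\rfloor$ with constant $C>1$.

**Outline** Section 2 collects the tools. Section 3 builds the tree. Section 4 proves Theorem 1.1 and shows that predicting one priority per access, for the accessed key, cannot replace our construction. Section 5 proves Theorems 1.2 and 1.3.

### 1.1 Related Works

**Learning-Augmented Search Trees** Treaps are due to Aragon and Seidel [AS89]. Lin, Luo and Woodruff [LLW22] used predicted frequencies as priorities, and [CC22] removed their assumptions on the input. Doubly exponential tiers go back at least to Iacono's working-set structure [Iac01].

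**Finger and Unified Bounds** Splay trees have the working-set bound [ST85] and the dynamic-finger bound [Col00]. The unified bound was introduced in [Iac01] and developed in [BCDI07]. Skip-splay trees [DS09] reach it up to an additive $O(\log\log n)$ per access, and [CQW26] removes that term. A variant in [CQW26] ignores keys that were never accessed, but it does not forget old ones.

The closest earlier work is [HIM13]. It keeps a finger search tree for each tier and searches the tiers in turn. We follow that plan. The additions are a layout as a single BST and the amortized analysis of Section 4.

**Dynamic Optimality** Tango trees [DHIP07] are $O(\log\log n)$-competitive. Greedy was recently shown to match this ratio [Lew26], and Splay nearly does [CHH+26]. Our division of time into nested phases is in the spirit of the strip decompositions of [CCS19]. The proof of Theorem 1.2 uses the preferred children of [DHIP07] and the counting argument of [BCK03].

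## 2 Preliminaries

Logarithms are to base 2. We use the standard BST model. To access $x$, an algorithm touches a connected set of nodes containing the root and $x$, and may rearrange those nodes. The cost is the number of touched nodes. Other computation is free.

It is convenient to describe a BST through the $n+1$ gaps between its keys.

**Definition 2.1** (Leaf Tree). A *leaf tree* is an ordered tree with leaves $0,1,\dots,n$ from left to right, in which every internal node has between one and four children. Key $x$ *separates* leaves $x-1$ and $x$. A *step* on an ordered forest either removes the root of one tree, or puts a new root over at most four consecutive trees.

Assign each key to the lowest common ancestor of the two leaves it separates. A node with $k$ children receives $k-1$ keys. Arranging these in a fixed binary shape turns a leaf tree into a BST on $[n]$.

**Observation 1.** *Suppose $s$ steps turn one leaf tree into another, and at some moment leaves $x-1$ and $x$ lie in different trees. Then the corresponding change of BST is an access to $x$ of cost at most $3s$.*

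Indeed, the removed original nodes form a connected top part that includes the node holding $x$. Each holds at most three keys, and the subtrees below them are unchanged.

We store sequences in 2-3 finger trees. Such a tree is an ordered tree of degree at most four whose leaves are the elements of the sequence. Its operations take trees apart at the root and build new roots, so they consist of steps.

**Lemma 2.2** ([HP06]). *Starting from empty sequences, finger trees support the following operations with the stated amortized numbers of steps:*

- *adding or removing an element at either end, in $O(1)$;*
- *splitting into, or concatenating, two nonempty sequences of lengths $p$ and $q$, in $O(1+\log\min\{p,q\})$.*

We never reuse an old version of a sequence, so the lazy evaluation used for persistence in [HP06] is not needed.

**Lemma 2.3** (cf. [BCK03]). *At most $2^{2n+6M+1}$ access sequences over $[n]$ can be served by a BST at cost at most $M$.*

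*Proof.* The initial tree takes $2n$ bits to describe. An access that touches $k$ nodes takes $6k$ bits: $k$ bits for $k$ itself, $2k$ each for the old and new shapes of the touched part, and at most $k$ for the accessed node. These bits determine the sequence. ∎

## 3 Tiered Trees

Fix $c>1$. Choose constants $\beta,\gamma$ with $1<\beta<c$ and $\beta/c<\gamma<1$. Let $K_0=1$, let $K_1$ be a large integer constant, and let $K_{j+1}=\lceil K_j^\beta\rceil$ for $j\ge1$. We take $K_1$ large enough that

$$K_{j+1}\ge2K_j\quad\text{and}\quad K_j^{\gamma c}\ge2K_{j+1}\qquad(j\ge1).\tag{1}$$

The numbers $\log K_j$ grow geometrically, so

$$\sum_{j=1}^h\log(2K_j+1)=O(\log K_h).\tag{2}$$

Let $J\ge1$ be the least index with $K_J\ge n$.

**Definition 3.1** (Phases). Each access is a phase of level 0. For $1\le j<J$, a level-$j$ phase is a run of consecutive level-$(j-1)$ phases. It ends with the first of them after which it has accessed at least $K_j$ distinct keys. There is one level-$J$ phase, and it never ends. We write $S(P)$ for the set of keys accessed in phase $P$.

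By induction and (1), a level-$j$ phase accesses at most $2K_j$ distinct keys. A completed one accesses at least $K_j$.

**Definition 3.2** (Tiers). The *tier* of a key at time $i$ is the least $j\ge1$ such that the key was accessed before time $i$ in the level-$j$ phase containing $i$. If there is no such $j$, the tier is $J$. Let $t_i$ be the tier of $x(i)$ at time $i$.

At most $2K_j$ keys have tier at most $j$, and each of them has $w_i(z)\le2K_j$. For $j<J$, we have $t_i>j$ exactly when access $i$ is the first access to its key in the current level-$j$ phase. Hence

$$\sum_{j=0}^{J-1}\ \sum_{P\text{ of level }j}|S(P)|=\sum_it_i.\tag{3}$$

**The Tree** For $1\le j\le J+1$, a *level-$j$ block* is a maximal interval of leaves not separated by any key of tier less than $j$. There is one level-1 block, and the level-$(J+1)$ blocks are single leaves.

For $j\le J$, a level-$j$ block is a sequence of level-$(j+1)$ blocks, separated by keys of tier $j$. We store this sequence in a finger tree and call its length the *size* of the block. Sizes are at most $2K_j+1$. The nested finger trees form one leaf tree, and hence one BST. The initial tree is built in $O(n)$ steps.

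**An Access** Let $x=x(i)$ and $t=t_i$. For each $j\le t$, the two leaves separated by $x$ lie in a common level-$j$ block $N_j$. We split these blocks at $x$, starting from $N_1$.

For $j<t$, remove $N_{j+1}$ from the sequence of $N_j$, leaving a prefix and a suffix. Split $N_{j+1}$ recursively. Attach its left part to the end of the prefix and its right part to the front of the suffix. For $j=t$, key $x$ separates two elements of the sequence, and we split there.

Let $s_{i,j}$ be the smaller size of the two blocks obtained from $N_j$. By Lemma 2.2, level $j$ costs $O(1+\log s_{i,j})$ amortized steps.

Next we *close* every phase that ends with this access, in increasing order of level. To close a level-$j$ phase:

1. take apart the blocks of levels $1,\dots,j$;
2. concatenate all level-$(j+1)$ blocks from left to right;
3. put $j$ blocks of size one above the result.

For $j=0$, this just concatenates the two halves of $N_1$. Closing a level-$j$ phase gives all its keys tier $j+1$, so the tree again matches Definition 3.2.

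**Lemma 3.3.** *The total cost is $O\big(n+\sum_i\sum_{j=1}^{t_i}(1+\log s_{i,j})\big)$.*

*Proof.* By Observation 1, it suffices to count steps. The splits satisfy the bound.

Consider closing a level-$j$ phase $P$. The phases of lower level have just been closed, so the blocks of levels below $j$ have size one. If $j\ge1$, the level-$j$ block has size $|S(P)|+1$. Taking these blocks apart and building the new ones costs $O(j+|S(P)|)=O(|S(P)|)$. The concatenations cost $O(|S(P)|+\Phi)$, where $\Phi$ is the sum of the logarithms of the sizes of the level-$(j+1)$ blocks.

When $P$ began, there was one such block, so $\Phi\le\log(2K_{j+1}+1)=O(K_j)=O(|S(P)|)$. During $P$, these blocks change only when an access with $t_i>j$ splits one. The larger part is no larger than the original block, so $\Phi$ increases by at most $\log s_{i,j+1}$. Summing over all closed phases and applying (3) proves the lemma. ∎

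## 4 The Fresh-Finger Bound

In this section, we bound the sum in Lemma 3.3 and prove Theorem 1.1. Throughout, $g(w)=w^c$.

### 4.1 Telescoping across Tiers

Fix an access $i$, and write $x=x(i)$ and $t=t_i$. All tiers are taken at time $i$. Call a key *visible* if its tier is at most $t$.

A key is *inside* a block if the block contains both leaves that the key separates. For $j\le t$, the key $x$ divides the other keys inside $N_j$ into two sides. The *near side* is the one with fewer visible keys, with ties broken to the left. Define

$$\rho_j:=1+\#\{\text{visible keys on the near side of }N_j\},$$
$$a_j:=\#\{\text{keys of tier }j\text{ on the near side of }N_j\}.$$

The blocks $N_j$ are nested, and the near part of $N_j$ has size $a_j+1$ after the split. Therefore

$$\rho_1\ge\rho_2\ge\dots\ge\rho_t\ge1,\qquad s_{i,j}\le a_j+1\le\rho_j.\tag{4}$$

**Definition 4.1.** For $1\le j<t$, the pair $(i,j)$ is

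- *small* if $a_j\le\big(t(1+\log\rho_j)\big)^8$;
- *shrinking* if it is not small and $\rho_{j+1}\le\rho_j/\sqrt{a_j}$;
- *stalled* otherwise.

Small pairs are cheap, and the costs of shrinking pairs telescope. The following lemma handles the rest.

**Lemma 4.2.** *The sum of $\log(1+a_j)$ over all stalled pairs $(i,j)$ is $O(\sum_it_i)$.*

*Proof.* A stalled pair $(i,j)$ charges $\log(1+a_j)/a_j$ to each of the $a_j$ keys of tier $j$ on its near side. Since $j<J$, these keys belong to $S(P)$, where $P$ is the level-$j$ phase containing $i$. By (3), it suffices to show that, for fixed $j$ and $P$, every key $z$ is charged $O(1)$ in total.

Group the stalled pairs $(i,j)$ with $i\in P$ that charge $z$ by the integers $(t,r,\alpha)$ satisfying

$$t_i=t,\qquad2^r\le\rho_j<2^{r+1},\qquad4^\alpha\le a_j<4^{\alpha+1}.$$

Fix one group. Let $M$ be the set of keys of tier at most $t$ when $P$ begins, and put $\mu(v)=|M\cap[1,v]|$. No phase of level above $j$ ends before $P$ does. Thus, during $P$:

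- every key of $M$ keeps a tier at most $t$;
- a key whose current tier is in $(j,t]$ has not been accessed in $P$, has kept its tier, and so belongs to $M$.

In particular, $x(i)\in M$ for every $i$ in the group.

First, these keys are close to $z$. Every key of $M$ strictly between $z$ and $x(i)$ is visible and lies on the near side of $N_j$. Hence

$$|\mu(x(i))-\mu(z)|\le\rho_j<2^{r+1}.$$

Second, they are far from each other. Let $i'<i$ be in the group. At time $i$, the key $x(i')$ has tier at most $j$, so it is not inside $N_{j+1}$. The side of $N_{j+1}$ facing $x(i')$ contains at least $\rho_{j+1}-1$ visible keys. Their tiers are in $(j,t]$, so they belong to $M$. Because $(i,j)$ is stalled,

$$|\mu(x(i))-\mu(x(i'))|\ge\rho_{j+1}>\frac{\rho_j}{\sqrt{a_j}}>2^{r-\alpha-1}.$$

The group therefore has at most $2^{\alpha+3}+1$ members. Each charges $z$ at most $(2\alpha+2)/4^\alpha$.

Finally, stalled pairs are not small, so $t(1+r)<a_j^{1/8}<2^{(\alpha+1)/4}$. For a given $\alpha$, there are thus at most $2^{(\alpha+1)/2}$ choices of $(t,r)$. The total charge to $z$ is at most

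$$\sum_{\alpha\ge0}2^{(\alpha+1)/2}\,(2^{\alpha+3}+1)\,\frac{2\alpha+2}{4^\alpha}=O(1).\qquad∎$$

### 4.2 From Tiers to Working Sets

Just after a phase begins, a recently accessed key can have a high tier. We first show that this affects few accesses.

For $1\le j<t_i$, call access $i$ *$j$-early* if fewer than $K_j^\gamma$ distinct keys have been accessed in its level-$j$ phase before time $i$. Let $e_i$ be the largest such $j$, or $0$ if there is none. Put $E_i=\log K_{e_i+1}$.

**Lemma 4.3.** $\sum_iE_i=O(m+n)$.

*Proof.* Accesses with $e_i=0$ contribute $O(m)$. A $j$-early access is the first access to its key in its phase, so each level-$j$ phase has at most $K_j^\gamma+1$ of them. There are at most $m/K_j+1$ such phases. The remaining contribution is at most

$$\sum_{j=1}^{J-1}\Big(\frac m{K_j}+1\Big)(K_j^\gamma+1)\log K_{j+1}=O(m)+O(n^\gamma\log n).$$

Here we used $\gamma<1$, and $K_j<n$ for $j<J$. ∎

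**Lemma 4.4.** *Suppose $e_i<t_i-1$. Then $t_i=O(\lambda_i)$, and every visible key is fresh at time $i$.*

*Proof.* Write $t=t_i$. The access is not $(t-1)$-early. So the current level-$(t-1)$ phase has accessed at least $K_{t-1}^\gamma$ distinct keys, and $x(i)$ is not among them. This gives $w_i\ge K_{t-1}^\gamma$, and hence $t=O(\lambda_i)$. By (1), every key $z$ of tier at most $t$ satisfies

$$w_i(z)\le2K_t\le K_{t-1}^{\gamma c}\le w_i^c.\qquad∎$$

*Proof of Theorem 1.1.* Fix an access $i$, and write $t=t_i$ and $F=\mathrm{FF}^g_i$. Note that $F\ge1$.

If $e_i=t-1$, then (2) gives $\sum_{j\le t}(1+\log s_{i,j})=O(E_i)$. Assume from now on that $e_i<t-1$. By Lemma 4.4, the constant terms sum to $t=O(\lambda_i)$.

Let $y$ attain the minimum in the definition of $F$. Put $u=w_i(y)$ and $d=d_i(y)$, so that $F=\log(u+d)$. Let $h$ be the least integer greater than $e_i$ with $K_h^\gamma\ge u$. Either $h=e_i+1$ or $K_{h-1}^\gamma<u$, so $\log K_h=O(E_i+F)$. By (2), the levels $j\le\min\{h,t\}$ contribute $O(E_i+F)$.

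Suppose $h<t$. The access is not $h$-early, so its level-$h$ phase has already accessed at least $u$ distinct keys. The key $y$ is one of them, since otherwise $w_i(y)>u$. Thus $y$ has tier at most $h$ and is not inside $N_{h+1}$.

The visible keys on the side of $N_{h+1}$ facing $y$ lie strictly between $x(i)$ and $y$. They are fresh by Lemma 4.4, and so is $x(i)$. Therefore

$$\rho_{h+1}\le d.$$

By (4), level $t$ contributes at most $\log d\le F$. We bound the levels $h<j<t$ according to Definition 4.1.

*Shrinking pairs.* Here $a_j\ge2$, so

$$\log(1+a_j)\le2\log a_j\le4\log(\rho_j/\rho_{j+1}).$$

By (4), these terms sum to at most $4\log\rho_{h+1}\le4F$.

*Small pairs.* Each has $\log(1+a_j)\le\min\{F,\ 1+8\log(t(1+F))\}$, and there are fewer than $t$ of them. If $F\le t^2$, their total is $O(t\min\{F,\log2t\})=O(\lambda_i\min\{F,\log\lambda_i\})$. If $F>t^2$, their total is $O(\sqrt F\log F)=O(F)$.

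*Stalled pairs.* By Lemma 4.2, their total over all accesses is $O(\sum_it_i)$. Both cases above give $t_i=O(E_i+\lambda_i)$.

Adding these bounds and applying Lemmas 3.3 and 4.3 gives total cost

$$O\Big(n+m+\sum_i\big(\mathrm{FF}^g_i+\lambda_i+\lambda_i\min\{\mathrm{FF}^g_i,\log\lambda_i\}\big)\Big).$$

Since $\mathrm{FF}^g_i\ge1$ and $\log\lambda_i\ge1$, this is the claimed bound. ∎

### 4.3 Analysis of Other Variations

The future-working-set scheme of [CC22, Theorem 5.5] changes only the priority of the accessed key. One might hope that a better predicted priority would give a finger bound. No prediction does.

**Theorem 4.5.** *Consider a treap with distinct priorities in which each access changes only the priority of the accessed key. The priorities may depend on the whole sequence. On $r\ge2$ repetitions of $(1,2,\dots,n)$, its cost is $\Omega(m\log n)$, where $m=rn$. For every window $g$, this sequence has $\sum_i\mathrm{FF}^g_i=O(m)$.*

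*Proof.* Each access to $x\ge2$ has $\mathrm{FF}^g_i\le\log3$, using $y=x-1$. Each access to key 1 has $\mathrm{FF}^g_i\le\log(n+1)$. This proves the last claim.

Let $T_k$ be the treap after round $k<r$. A key $y$ is an ancestor of $x$ exactly when $y$ has the largest priority in the interval between them.

Just after the access to $x$ in round $k$, all keys up to $x$ have their priorities in $T_k$. So $x$ has the same smaller ancestors as in $T_k$. Just before its access in round $k+1$, all keys from $x$ onward still have their priorities in $T_k$. So $x$ has the same larger ancestors as in $T_k$.

An access touches all ancestors of its key, both before and after the rearrangement. Rounds $k$ and $k+1$ together therefore cost at least the total depth of $T_k$, which is $\Omega(n\log n)$. Sum over $k$. ∎

## 5 Limits of the Fresh-Finger Property

### 5.1 A Window without Slack

*Proof of Theorem 1.2.* Let $N=\lceil\log^2n\rceil$ and $H=\lfloor\log n/\log N\rfloor$. Take a complete $N$-ary tree of height $H$ whose leaves are the keys $1,\dots,N^H$. Every internal node has a pointer, initially to its first child. The pointers define a path from the root to a leaf.

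At each time, choose one of the $H$ internal nodes on this path. Advance its pointer cyclically to the next child, and access the leaf at the end of the new path. The $H^m$ choices give distinct sequences, which form our set.

For uniform choices, each access is uniform over $H$ keys given the past. An algorithm using three-way comparisons therefore needs at least $\log_3H=\Omega(\log\log n)$ of them per access in expectation. By Lemma 2.3, at least half of the sequences have offline BST cost at least $(m\log H-2n-2)/6=\Omega(m\log\log n)$.

It remains to bound the fresh-finger cost. Call a move from the last child to the first a *wrap*. There are at most $m/N$ wraps. A *tenure* of a child is a maximal period during which its parent points to it.

Call an access *bad* if it is a wrap, or if it ends a tenure during which a wrap occurred in that child's subtree. Each wrap makes at most $H$ accesses bad: itself, and at most one for each proper ancestor. So there are at most $mH/N\le m/\log n$ bad accesses. There are also at most $n$ first accesses to keys. Each of these accesses has $\mathrm{FF}^g_i\le\log(n+1)$, so together they contribute $O(m)$.

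Consider any other access $i$. It moves a pointer from a child $b$ to its right sibling $b'$. Let $p=x(i-1)$, which lies below $b$, and let $q=x(i)$, which lies below $b'$. We claim that no key strictly between $p$ and $q$ has been accessed since the previous access to $q$.

The pointers below $b'$ have not changed since the last access below $b'$. So that access was to $q$, and the claim holds for keys below $b'$.

Every tenure of $b'$ begins with an access below it, so $q$ was last accessed during the previous tenure of $b'$. Since then, keys below $b$ have been accessed only during the tenure of $b$ that is now ending. No wrap occurred in the subtree of $b$ during that tenure. Each access below $b$ therefore either repeated the previous one or moved to the right. All these keys are at most $p$, which proves the claim.

With $g(w)=w$, the only fresh keys between $p$ and $q$ are thus $p$ and $q$. Since $w_i(p)=1$, we have $\mathrm{FF}^g_i\le\log3$. ∎

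### 5.2 The Worst-Case Overhead

*Proof of Theorem 1.3.* For the upper bound, fix a time $i$. For each key $x$, let $D(x)$ be the value that $\min_y(w_i(y)+d_i(y))$ would take if $x$ were requested now.

Divide the keys into $L+1$ classes. Class 0 has $w_i(x)=1$, and class $j\ge1$ has $k_j\le w_i(x)<k_{j+1}$. If $x$ is requested, every key in its class is fresh. For $j\ge1$, this holds because $g(w_i(x))\ge g(k_j)=k_{j+1}-1$.

We claim that at most $2D^2(L+1)$ keys have $D(x)\le D$. This is trivial for $D\ge n$. For $D<n$, at most $D$ keys $y$ have $w_i(y)\le D$. Given $y$ and the class of $x$, the key $x$ must be among the $D$ nearest keys of that class on one of the two sides of $y$. This proves the claim.

Summing over dyadic ranges of $D$ gives $\sum_xD(x)^{-3}=O(L+1)$. Search in a weight-balanced tree for the weights $D(x)^{-3}$ [Meh75]. It finds $x$ with $O(\log D(x)+\log(L+1))$ comparisons.

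For the lower bound, put $z_j=L+2-j$ for $j=1,\dots,L$. Access every key once, in an order that leaves key 1 in position 1 of the recency order and $z_j$ in position $k_j$.

Suppose $z_j$ is requested next. The keys strictly between 1 and $z_j$ are $z_{j+1},\dots,z_L$. Their positions exceed $g(k_j)$, so none is fresh. Taking $y=1$ gives $\mathrm{FF}^g_i\le\log3$ for each of the $L$ possible requests. Distinguishing these requests takes at least $\log_3L$ comparisons on average, and hence at least that many in expectation for one of them. ∎

## 6 Conclusion

Doubly exponential tiers let a single online BST ignore stale keys when it measures distance, at an additive amortized cost of $O(\log\log n\cdot\log\log\log n)$ per access. Some slack in the window is necessary even offline, and some overhead is necessary for prediction-free search in the worst case.

The main remaining question is whether a BST meets the fresh-finger bound with no amortized overhead for $g(w)=w^c$ with $c>1$. Our lower bounds do not exclude this, even for $g(w)=2w$. It would also be interesting to support insertions and deletions, and to know whether Splay or Greedy satisfies the bound of Theorem 1.1.

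## References

[AS89] C. R. Aragon and R. Seidel. Randomized search trees. *FOCS*, 1989.

[BCDI07] M. Bădoiu, R. Cole, E. D. Demaine and J. Iacono. A unified access bound on comparison-based dynamic dictionaries. *Theoretical Computer Science* 382(2), 2007.

[BCK03] A. Blum, S. Chawla and A. Kalai. Static optimality and dynamic search-optimality in lists and trees. *Algorithmica* 36(3), 2003.

[CC22] J. Chen and L. Chen. On the power of learning-augmented BSTs. arXiv:2211.09251, version of November 2022.

[CCS19] P. Chalermsook, J. Chuzhoy and T. Saranurak. Pinning down the strong Wilber 1 bound for binary search trees. arXiv:1912.02900, 2019.

[CHH+26] P. Chmel, B. Haeupler, R. Hladík, M. Koucký, A. Roeyskoe, V. Rozhoň, O. Sladký and R. E. Tarjan. Splay trees are almost dynamically optimal. arXiv:2607.18498, 2026.

[Col00] R. Cole. On the dynamic finger conjecture for splay trees. Part II: The proof. *SIAM Journal on Computing* 30(1), 2000.

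[CQW26] Y. Cao, H. Qi and H. Wang. An online binary search tree with the unified bound. arXiv:2611.16272, 2026.

[DHIP07] E. D. Demaine, D. Harmon, J. Iacono and M. Pătraşcu. Dynamic optimality—almost. *SIAM Journal on Computing* 37(1), 2007.

[DS09] J. C. Derryberry and D. D. Sleator. Skip-splay: Toward achieving the unified bound in the BST model. *WADS*, 2009.

[HIM13] J. Howat, J. Iacono and P. Morin. The fresh-finger property. arXiv:1302.6914, 2013.

[HP06] R. Hinze and R. Paterson. Finger trees: A simple general-purpose data structure. *Journal of Functional Programming* 16(2), 2006.

[Iac01] J. Iacono. Alternatives to splay trees with $O(\log n)$ worst-case access times. *SODA*, 2001.

[Lew26] M. Lewenstein. Greedy BST is $O(\log\log n)$-competitive. arXiv:2611.35169, 2026.

[LLW22] H. Lin, T. Luo and D. Woodruff. Learning augmented binary search trees. *ICML*, 2022.

[Meh75] K. Mehlhorn. Nearly optimal binary search trees. *Acta Informatica* 5(4), 1975.

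[ST85] D. D. Sleator and R. E. Tarjan. Self-adjusting binary search trees. *Journal of the ACM* 32(3), 1985.
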